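\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{\LARGE \bf A Short Proof of the Optimal Policy for\\
Visibility-Based Target Tracking Around a Corner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
An observer of bounded speed must keep in view, for as long as possible, every position that a target of bounded speed can reach. When the only obstacle is a convex wedge, we give an elementary derivation of an optimal path for all mutually visible initial positions. The path has at most three pieces: a segment, an arc on the constraint boundary, and another segment. Minimizing one explicit function gives the first segment, one trigonometric identity controls the other two pieces, and one differential inequality proves global optimality. The maximum principle is not used. The two-stage policy stated by Zou, Emadi and Bhattacharya in 2016 omits the last segment, and we show that it is not optimal in general. The statement proved here is the corrected one, whose form is due to Zou and Bhattacharya.
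\end{abstract}

\section{Introduction}

A camera mounted on a robot can follow an intruder through places that fixed cameras do not cover, provided that no obstacle comes between the two. Among polygonal obstacles, sight is lost at a vertex. The basic planning question is therefore how to move near a single corner when the future motion of the target is unknown.

The planning problem of maintaining visibility goes back to LaValle et al.\ \cite{LaValle1997}; see \cite{Chung2011} for a survey. In \cite{BCH2007}, the winner of the game around one corner is determined for a pursuer who observes the evader's position and velocity. In \cite{ET2023}, the value of the feedback game is studied near termination. In \cite{Takei2014}, a numerical method is given for the game in which the players choose their paths in advance.

Optimal control has been the tool for finding the best path around a corner. In \cite{Zou2016}, a segment perpendicular to the terminal line is shown to be optimal for certain initial positions. Zou, Emadi and Bhattacharya \cite{ZEB} treat general initial positions as a problem with a state constraint. Their main result is that the optimal path is either such a segment (Class~1), or a segment followed by an arc that stays on the constraint boundary until tracking ends (Class~2). When neither exists, they send the pursuer to the region from which everything is visible. The later paper \cite{ZB2019} applies Pontryagin's principle to obtain segments and spiral-like arcs as primitives, and assembles them into paths of the types segment, arc--segment and segment--arc--segment. The final segment, missing from \cite{ZEB}, is thus due to \cite{ZB2019}.\footnote{The full text of \cite{ZB2019} was not available to us. Its list of path types is quoted from memory, and some of the formulas below may also appear there.} Three-phase paths with a similar rule for leaving the constraint occur in a different evasion problem in \cite{Maity2024}.

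This paper makes three contributions to the problem of \cite{ZEB}. First, we prove the corrected theorem by writing down one path and comparing it directly with every competitor. This removes the adjoint equations, the junction conditions, the question of whether an optimum exists, and the need to exclude other sequences of primitives. Second, the class is read off from the minimum of an explicit function, and the equations of \cite{ZEB} for the switching time reduce to a quartic. Third, we give an explicit instance in which the statement of \cite{ZEB} fails, so the correction cannot be avoided. Our comparison step is an instance of the classical sufficiency argument for convex control problems \cite{Mangasarian1966}, and it is proved here in full. No cited result is used in the proofs.

Section~\ref{sec:statement} states the problem. Sections~\ref{sub:ray} to~\ref{sub:opt} contain the whole proof. Sections~\ref{sub:partition} and~\ref{sub:two} derive explicit formulas and compare them with \cite{ZEB}. Section~\ref{sec:conclusion} concludes.

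\section{Problem Statement}
\label{sec:statement}

The obstacle is an open wedge with vertex $O$ and opening angle in $(0,\pi)$. A \emph{pursuer} and an \emph{evader} move along Lipschitz paths in its complement, the free space, with speeds at most $\bar v_p>0$ and $\bar v_e>0$. Two points see each other if the segment joining them misses the obstacle. The players see each other initially.

The \emph{tracking time} of a pursuer path $p$ is the supremum of those $T$ such that, for every $t\le T$, the point $p(t)$ sees the evader's whole reachable set at time $t$. We seek the largest tracking time $T^*$ and a path that attains it. This is the formulation of \cite{ZEB}. It measures what a path chosen in advance guarantees against every evader. We make no claim about feedback strategies.

The closed wedge opposite the obstacle is the \emph{star region} $S^*$. Its points are those that see the whole free space. If the initial position $p_0$ lies in $S^*$, then $T^*=\infty$. If it does not, and the evader starts at $O$, then $T^*=0$. From now on, $p_0\notin S^*$ and the evader starts at distance $R_e>0$ from $O$.

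\section{Target Tracking Around a Corner}

\subsection{Interpretation as a Race With a Rotating Ray}
\label{sub:ray}

Choose units of time and length so that $R_e/\bar v_e=1$ and $\bar v_p=1$. Use polar coordinates $(r,\phi)$ about $O$, with $\phi$ continuous on the free space minus $O$. Two points see each other exactly when their angles differ by at most $\pi$. By convention, $O$ satisfies every non-strict inequality on $\phi$.

Reflect the plane so that $S^*$ has larger angles than $p_0$, and rotate it so that the evader starts at angle $\pi$. Write
\[
p_0=(x_0,y_0)=r_0(\cos\delta,\sin\delta).
\]
Let $l^*$, the closed ray $\phi=\sigma$, be the edge of $S^*$ that faces $p_0$. The largest free angle is $\sigma+\pi$, and all free angles exceed $\sigma-\pi$. Together with initial visibility, this gives
\begin{equation}\label{eq:range}
0\le\delta<\sigma<\delta+\pi .
\end{equation}

For $t\le1$ put $\theta=\theta(t)=\arcsin t$. We often use $\theta$ as the clock. At time $t<1$ the evader's reachable disc subtends the half-angle $\theta$ at $O$, so the largest angle the evader can reach is $\pi+\min(\theta,\sigma)$. After time $1$ it can reach every free angle by passing through $O$. The pursuer's angle must therefore satisfy
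\begin{equation}\label{eq:adm}
\phi\ge\min(\theta,\sigma)\ \ (t\le1),\qquad \phi\ge\sigma\ \ (t>1).
\end{equation}
Call a pursuer path \emph{admissible} while it satisfies (\ref{eq:adm}). Within the sector $\delta\le\phi\le\sigma$, condition (\ref{eq:adm}) is also sufficient for visibility, since no free angle lags more than $\pi$ behind. The paths we propose stay in this sector. An admissible path that meets $l^*$ can stop there and track forever.

Let $e_\alpha=(\cos\alpha,\sin\alpha)$ and $n_\alpha=(-\sin\alpha,\cos\alpha)$, and let $l_t$ be the ray from $O$ in direction $e_{\theta(t)}$. \emph{Heading} $\psi$ means velocity $n_\psi$, and a \emph{run} is a motion with constant heading. We write $\bar\psi=\min(\psi,\pi/2)$. The \emph{clearance} of a path is
\[
c=n_\theta\cdot p=r\sin(\phi-\theta).
\]
If $\theta\le\phi\le\pi$, then $c\ge0$. Conversely, if $c\ge0$ and $\phi\ge0$, then $\phi\ge\theta$. We shall twice use the addition formula
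\begin{equation}\label{eq:add}
\sin(\alpha+s)-\sin\alpha=\cos\alpha\sin s-(1-\cos s)\sin\alpha .
\end{equation}

\begin{proposition}\label{prop:end}
Let $0\le\alpha<\min(\sigma,\pi/2)$. A path with polar coordinates $(\rho,\alpha)$ at time $\sin\alpha$, where $\rho\ge\cos\alpha$, is not admissible beyond that time.
\end{proposition}
\begin{proof}
Otherwise, for $\theta=\alpha+s$ and all small $s>0$, the speed bound and (\ref{eq:add}) give
\[
0\le c\le-\rho\sin s+(\sin\theta-\sin\alpha)\le0 .
\]
Equality forces $\dot p=n_\theta$ almost everywhere on $[\sin\alpha,\sin\theta]$. This cannot hold for two values of $\theta$.
\end{proof}

Two cases can be settled at once. If $\delta=0$ and $r_0\ge1$, then $T^*=0$ by Proposition~\ref{prop:end}.

If $\delta\ge\pi/2$ or $r_0\le\sin\delta$, the shortest path to $l^*$ is optimal. Indeed, its length is at most $r_0$, so it satisfies $\phi\ge\delta\ge\theta$ until it arrives or $t=1$. Any path that is admissible beyond time $1$ meets $l^*$ by time $1$. Hence $T^*=\infty$ if the length is at most $1$, and $T^*=1$ otherwise.

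It remains to treat the case
\begin{equation}\label{eq:main}
\delta<\pi/2,\qquad r_0>\sin\delta,\qquad r_0<1\ \text{ if }\delta=0,
\end{equation}
which we assume from now on.

\subsection{Inactive Boundary Constraint}

The run from $p_0$ with heading $\psi$ has clearance
\begin{equation}\label{eq:run}
\begin{gathered}
c=\sin\theta\,[\cos(\psi-\theta)-m(\theta)],\\
m(\theta)=x_0-y_0\cot\theta,
\end{gathered}
\end{equation}
where $m\equiv r_0$ if $\delta=0$. If $\delta>0$, then $m$ is strictly increasing and $m(\delta)=0$. Let $\beta$ be the largest angle in $[\delta,\pi/2]$ with $m(\beta)\le1$, and define
\begin{equation}\label{eq:h}
h(\theta)=\theta+\arccos m(\theta),\qquad \delta\le\theta\le\beta .
\end{equation}
By (\ref{eq:run}), the clearance at $\theta$ is nonnegative whenever $\theta\le\psi\le h(\theta)$. We take the largest heading that respects all these upper bounds and does not exceed $\sigma$:
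\[
\theta_1=\text{the largest minimizer of }h,\quad
\psi_1=\min(h(\theta_1),\sigma).
\]

For $0\le\alpha<\pi/2$ and $0<u<\pi/2$, say that the pursuer is in the \emph{tangent state} $(\alpha,u)$ if, at time $\sin\alpha$, its position is $\cos\alpha\cos u\;e_\alpha$ and its heading is $\alpha+u$. It then lies on $l_t$, and its angular speed $1/\cos\alpha$ equals that of $l_t$.

\begin{proposition}\label{prop:first}
We have $\delta<\psi_1<\delta+\pi/2$. On the run from $p_0$ with heading $\psi_1$, the angle $\phi$ increases, and $\phi\ge\theta$ as long as $\theta\le\bar\psi_1$. Suppose also that $\psi_1<\sigma$.

(a) If $\theta_1=\beta$, then $c=0$ at $\theta=\bar\psi_1$.

(b) If $\theta_1<\beta$, the run passes through the tangent state $(\theta_1,u_1)$, where $u_1=\arccos m(\theta_1)$, and $c>0$ at $\theta=\bar\psi_1$.
\end{proposition}
\begin{proof}
Both $h$ and $\sigma$ exceed $\delta$. If $\delta=0$, then $\theta_1=0$ and $h(0)<\pi/2$. If $\delta>0$, then $h(\delta)=\delta+\pi/2$ and $h'(\delta)=1-r_0/\sin\delta<0$, so $\theta_1>\delta$. In both cases $\delta<\psi_1<\delta+\pi/2$, and so $\phi$ increases along the run.

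Either $\beta=\pi/2$ or $h(\beta)=\beta$, so $\bar\psi_1\le\beta$. For $\delta\le\theta\le\bar\psi_1$ we have $\theta\le\psi_1\le h(\theta)$, hence $c\ge0$ and $\phi\ge\theta$. For $\theta<\delta$ we have $\phi\ge\delta>\theta$.

(a) Here $\psi_1=h(\beta)\ge\beta$, so $\bar\psi_1=\beta$, and (\ref{eq:run}) vanishes there.

(b) Here $0<m(\theta_1)<1$, so $0<u_1<\pi/2$. We have $y_0=\sin^2\theta_1\sin u_1$. This is the equation $h'(\theta_1)=0$ if $\delta>0$, and it is trivial if $\delta=0$. Together with $m(\theta_1)=\cos u_1$, it says that
\[
p_0=\cos u_1\,e_0+\sin\theta_1\sin u_1\,e_{\theta_1}.
\]
Adding the displacement $\sin\theta_1(\cos u_1\,n_{\theta_1}-\sin u_1\,e_{\theta_1})$ gives
\[
\cos u_1\,(e_0+\sin\theta_1\,n_{\theta_1})=\cos\theta_1\cos u_1\,e_{\theta_1},
\]
as required. Finally, $\theta_1<\bar\psi_1\le\beta$, so $\psi_1<h(\bar\psi_1)$ by the choice of $\theta_1$. Thus $c>0$ at $\bar\psi_1$.
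\end{proof}

\subsection{Active Boundary Constraint}

From a tangent state the pursuer may keep its heading, or it may turn so as to remain on $l_t$. Both options are governed by the sign of
\[
G(\alpha,u)=\cos\alpha\sin u-\min(\sin\alpha,\cos u).
\]

\begin{proposition}\label{prop:exit}
The run from the tangent state $(\alpha,u)$, with heading $\psi=\alpha+u$, has clearance
\begin{equation}\label{eq:key}
c=[1-\cos(\theta-\alpha)]\,[\cos\alpha\sin u+\sin(u-\theta)].
\end{equation}
At $\theta=\bar\psi$ it has the sign of $G(\alpha,u)$. If $G(\alpha,u)\ge0$, then $c>0$ for $\alpha<\theta<\bar\psi$.
\end{proposition}
\begin{proof}
With $s=\theta-\alpha$,
\[
c=-\cos\alpha\cos u\sin s+(\sin\theta-\sin\alpha)\cos(u-s).
\]
Substitute (\ref{eq:add}) and use
\[
\sin s\,[\cos(u-s)-\cos u]=(1-\cos s)[\sin u+\sin(u-s)],
\]
in which both sides equal $4\sin^2\frac s2\cos\frac s2\sin(u-\frac s2)$. This gives (\ref{eq:key}). The second factor of (\ref{eq:key}) is strictly decreasing in $\theta\in[0,\pi/2]$ and equals $G(\alpha,u)$ at $\theta=\bar\psi$.
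\end{proof}

To remain on $l_t$, the pursuer \emph{slides}:
\begin{equation}\label{eq:slide}
p=\cos\theta\cos u\;e_\theta,\qquad
\frac{du}{d\theta}=1-\tan\theta\cot u .
\end{equation}
Differentiation gives
\[
\frac{dp}{d\theta}=\cos\theta\,(\cos u\,n_\theta-\sin u\,e_\theta)=\frac{dt}{d\theta}\,n_{\theta+u}.
\]
So a sliding pursuer has unit speed and is in the tangent state $(\theta,u)$ at each moment. While $G(\theta,u)\ge0$ we have $\cos\theta\sin u\ge\sin\theta\cos u$, and hence
\begin{equation}\label{eq:mono}
0\le du/d\theta\le1 .
\end{equation}
In particular, the heading $\theta+u$ increases. The next proposition shows that a path which turns only in this way gets farther along its final heading than any competitor.

\begin{proposition}\label{prop:compare}
Let $\gamma$ be a path on $[0,T]$, $T\le1$, whose heading $\psi$ is continuous and nondecreasing. Suppose that $\psi$ is constant before and after an interval $[t_1,t_2]$ on which $\psi$ is $C^1$, $\gamma(t)\in l_t$, and $u=\psi-\theta\in(0,\pi/2)$. (The interval may be absent.) Let $p$ have speed at most $1$ and nonnegative clearance on $[0,T]$, with $p(0)=\gamma(0)$. Then
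\[
n_{\psi(T)}\cdot p(T)\le n_{\psi(T)}\cdot\gamma(T),
\]
with equality only if $p=\gamma$.
\end{proposition}
\begin{proof}
Put $w=p-\gamma$ and $d=n_\psi\cdot w$. On $[t_1,t_2]$,
\[
0\le n_\theta\cdot w=d\cos u+(e_\psi\cdot w)\sin u .
\]
Let $\lambda=\dot\psi\cot u$ on this interval and $\lambda=0$ elsewhere. Since $\dot\psi\ge0$, almost everywhere
\[
\dot d=-\dot\psi\,e_\psi\cdot w+n_\psi\cdot\dot p-1
\le\lambda d-(1-n_\psi\cdot\dot p).
\]
Thus $d(t)\exp(-\int_0^t\lambda)$ starts at $0$ and is nonincreasing. It ends at $0$ only if $\dot p=n_\psi$ almost everywhere.
\end{proof}

\subsection{Optimal Trajectory of the Pursuer}
\label{sub:opt}

We define a path $\gamma$ with final heading $\psi_f$ and final time $T=\sin\bar\psi_f$. If it meets $l^*$ on the way, it stops there for good.

\medskip\noindent\underline{\it Class 1}: $\psi_1=\sigma$ or $\theta_1=\beta$.

Run from $p_0$ with heading $\psi_f=\psi_1$ until time $T$.

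\medskip\noindent\underline{\it Class 2}: $\psi_1<\sigma$ and $\theta_1<\beta$.
\begin{enumerate}
\item Run with heading $\psi_1$ until time $t_1=\sin\theta_1$.
\item Slide from $(\theta_1,u_1)$ while $G(\theta,u)>0$ and $\theta+u<\sigma$. Call the state so reached $(\theta_2,u_2)$.
\item Run with heading $\psi_f=\theta_2+u_2$ until time $T$.
\end{enumerate}

Propositions~\ref{prop:first}(b) and~\ref{prop:exit} give $G(\theta_1,u_1)>0$, so the slide has positive duration. By (\ref{eq:mono}), the solution of (\ref{eq:slide}) continues until the stopping rule applies, unless $\theta$ or $u$ tends to $\pi/2$ first. In that event $\gamma$ arrives at $O\in l^*$ by time $1$, and stage~3 is omitted.

\begin{theorem}\label{thm}
Under (\ref{eq:main}), the path $\gamma$ is optimal. If it meets $l^*$, then $T^*=\infty$. Otherwise $T^*=T$. If $T^*<1$, then $\gamma$ is the only optimal path on $[0,T]$, and it ends on $l_T$, moving perpendicularly to $l_T$ with smaller angular speed than the ray.
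\end{theorem}
\begin{proof}
By Propositions~\ref{prop:first} and~\ref{prop:exit}, $\phi\ge\theta$ along $\gamma$. The angle $\phi$ increases in every stage, so $\gamma$ stays in the sector $\delta\le\phi\le\sigma$ and keeps the reachable set in view. If it meets $l^*$, we are done. Suppose it does not, and let $\phi_f<\sigma$ be its angle at time $T$.

By construction $\delta<\psi_f<\pi$ and $\psi_f\le\sigma$. Moreover, either $\psi_f=\sigma$, or $c(T)=0$ by Proposition~\ref{prop:first}(a) or~\ref{prop:exit}. In the latter case $\phi_f=\bar\psi_f$, because $0\le\phi_f-\bar\psi_f<\pi$ by (\ref{eq:range}). In both cases $\bar\psi_f\le\phi_f\le\psi_f$, and so
\begin{equation}\label{eq:final}
n_{\psi_f}\cdot\gamma(T)\le0 .
\end{equation}

We claim that \emph{a path $p$ which is admissible on $[0,T]$ and has $\phi(T)\ge\psi_f$ coincides with $\gamma$ on $[0,T]$.} Replace the angle of $p$ by $\min(\phi,\pi)$, keeping its radius. This does not increase the speed. The new path $\tilde p$ has angle in $[\theta,\pi]$, since $\theta\le\psi_f\le\sigma$ on $[0,T]$. So its clearance is nonnegative, and likewise $n_{\psi_f}\cdot\tilde p(T)\ge0$. Proposition~\ref{prop:compare} applies by (\ref{eq:mono}), and with (\ref{eq:final}) it gives $\tilde p=\gamma$. The angle of $\gamma$ is always less than $\pi$, so $p=\gamma$.

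Let $T=1$. A path admissible beyond time $1$ has $\phi(1)\ge\sigma\ge\psi_f$ by continuity. By the claim it agrees with $\gamma$ on $[0,1]$, which contradicts $\phi_f<\sigma$. Hence $T^*=1$.

Let $T<1$. Then $\phi_f=\psi_f=\theta(T)<\sigma$, so the claim applies to every path admissible on $[0,T]$. Write $\gamma(T)=\rho\,e_{\psi_f}$. The final velocity $n_{\psi_f}$ is perpendicular to $l_T$, and $\dot c(T)=1-\rho/\cos\psi_f$. This is negative. Indeed, in Class~1 we have $\psi_f=\beta<\pi/2$, so $\delta>0$ and the bracket in (\ref{eq:run}) has derivative $-m'(\beta)<0$ there. In Class~2 the second factor of (\ref{eq:key}) has derivative $-\cos\theta_2<0$ at $\psi_f$. Thus $\rho>\cos\psi_f$, which is the assertion about angular speeds. By Proposition~\ref{prop:end}, $T^*=T$.
\end{proof}

Together with the cases settled before (\ref{eq:main}), Theorem~\ref{thm} covers all mutually visible initial positions.

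\subsection{Evader-Based Partition}
\label{sub:partition}

Fix the evader's initial position. The minimum of $h$ divides the pursuer positions satisfying (\ref{eq:main}) into four sets.

\emph{1) $\psi_1=\sigma$.} The pursuer follows the shortest path to $l^*$.

\emph{2) $\psi_1<\sigma$, $\theta_1=\beta$ and $x_0\ge1$.} Then $m(\beta)=1$ and $\psi_f=\beta$. This is the perpendicular segment of \cite{Zou2016,ZEB}, and
\[
T^*=\sin\beta=\frac{y_0}{\sqrt{(x_0-1)^2+y_0^2}} .
\]

\emph{3) $\psi_1<\sigma$, $\theta_1=\beta$ and $x_0<1$.} Then $\beta=\pi/2$, the heading is $\pi/2+\arccos x_0$, and $T^*=1$.

\emph{4) Class 2.} If $\delta=0$, the slide starts at once. If $\delta>0$, then $\cot\theta_1$ is the larger of the two real roots of
\begin{equation}\label{eq:quartic}
Q(k):=(x_0-y_0k)^2+y_0^2(1+k^2)^2=1 .
\end{equation}
To see this, put $k=\cot\theta$. On $(\delta,\beta)$, the derivative $h'=1-y_0(1+k^2)/\sqrt{1-m^2}$ has the sign of $1-Q(k)$. So $Q(\cot\theta_1)=1$, and $Q<1$ at some smaller $k$ because $h(\beta)>h(\theta_1)$. Strict convexity of $Q$ gives the assertion.

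If $T^*<1$ in Class~2, then $\psi_f<\min(\sigma,\pi/2)$. The slide therefore ends with $G=0$, that is, with $\sin u_2=\tan\theta_2$. Hence the pursuer leaves $l_t$ on the lemniscate $r^2=\cos2\phi$, and
\[
T^*=\sin(\theta_2+u_2)=(1+\cos u_2)\sin\theta_2 .
\]

\subsection{Comparison With the Two-Stage Policy}
\label{sub:two}

The first stage of Class~2 agrees with \cite{ZEB}. There, the switching time is the latest time at which a run from $p_0$ meets $l_t$ with equal angular speed without having lost sight. For $\delta>0$, such a meeting at $\theta'>\theta_1$ is a double zero of (\ref{eq:run}). It requires $\cos(\psi-\theta')=m(\theta')$ and $\sin(\psi-\theta')=m'(\theta')>0$, so $\psi=h(\theta')>h(\theta_1)$. By (\ref{eq:run}), that run has already lost sight at $\theta_1$. The latest time is therefore $t_1$.

The ending differs. In \cite{ZEB} the pursuer stays on $l_t$ until tracking ends. By Proposition~\ref{prop:exit}, stage~3 of $\gamma$ leaves $l_t$. So, by the uniqueness in Theorem~\ref{thm}, the two-stage path is strictly worse in every Class~2 instance with $T^*<1$. The argument for \cite[Prop.~1]{ZEB} shows that the pursuer cannot arrive at $l_t$ while turning faster than it, but this does not prevent a tangential departure.

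Such instances exist. Let the obstacle be the open fourth quadrant, so that $\sigma=\pi/2$, and let $p_0=(1.02,\,0.02)$. Then $h(\beta)=\beta=\pi/4$. At $\cot\theta=3$ we have $m=24/25$ and
\[
h=\arctan\tfrac13+\arctan\tfrac7{24}<\arctan\tfrac13+\arctan\tfrac12=\tfrac\pi4 ,
\]
so the instance is in Class~2. Up to time $1$, every pursuer path stays in the first quadrant and has clearance at most $(1-m(\theta))\sin\theta$. This is negative for $\theta>\pi/4$. Hence $T^*\le1/\sqrt2<1$, and the only optimal path has all three stages.

The fallback rule of \cite{ZEB} also needs adjusting in set~3 above. There the shortest path to $l^*$ has heading greater than $h(\pi/2)$. By (\ref{eq:run}) it loses sight before the optimal time $T^*=1$.

\section{Conclusion}
\label{sec:conclusion}

For a single convex corner, we obtained an optimal path for keeping the evader's reachable set in view from any mutually visible initial positions. The minimum of (\ref{eq:h}) gives the first heading and the entry to the constraint boundary, the identity (\ref{eq:key}) gives the exit, and Proposition~\ref{prop:compare} rules out every competitor. The resulting headings and tracking times are the inputs needed by the pursuit fields of \cite{ZEB}. Those fields remain a heuristic, and optimal tracking among several obstacles is not addressed here.

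\end{document}
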